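# Estimation of Random Coefficients in Structural Economic Models with an Unknown and Nonsmooth Regressor Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoderlein, Nesheim and Simoni recover the density of the random coefficients in a structural model by inverting a known operator, conditionally on $k$ endogenous variables $W$. We give an estimator with faster polynomial rates, both for this conditional density and for its averages over $W$. We assume a source condition of order $\beta$ uniformly in $W$, a bounded outcome density that is Hölder of order $s$ in $W$, and a sieve condition with dimension exponent $\gamma$. The density of the regressors lies between known positive constants and is otherwise arbitrary. For an average over $d$ coordinates of $W$, the mean integrated squared error is at most of order $n^{-a(d)}$, where

$$a(d)=\frac{2s\beta}{2s\gamma+(\beta+1)\{k+(2s-d)_+\}} .$$

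If $d>2s$, the bound improves by a further factor $\exp(-b\sqrt{\log n})$ for some $b>0$. For each $\gamma<1$ we construct a structural model in which no estimator does better, up to a constant factor if $d\le 2s$ and up to the value of $b$ if $d>2s$. In particular, the marginal density of the coefficients can be estimated at a rate free of $k$ when $k\le 2s$, and this threshold cannot be raised under our assumptions.

**Keywords:** Nonlinear random coefficients, endogeneity, inverse problems, minimax rates, curse of dimensionality.

## 1 Introduction

A structural model predicts an individual's choice from her circumstances and from a vector $\theta$ of preference parameters. Counterfactual analysis requires the distribution of $\theta$ in the population. The difficulty is that $\theta$ has usually shaped some of the circumstances too. Patient households, for instance, hold more assets.

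Hoderlein, Nesheim and Simoni (2017, henceforth HNS) divide the regressors into endogenous variables $W\in\mathbb R^k$ and instruments $Z\in\mathbb R^l$, with $Z\perp\theta\mid W$. They show that the density of the outcome $C$ satisfies

$$f_{C|WZ}=Tf_{\theta|W}, \tag{1.1}$$

where the economic model determines the operator $T$. Their Theorem 2 bounds the mean integrated squared error (MISE) of a projected Tikhonov estimator. Under a source condition of order $\beta$, and with a kernel estimate of $f_{C|WZ}$, their equation (5.8) and Corollary 1 give the rates $n^{-a_{\rm I}}$ and $n^{-a_{\rm II}}$, where

$$a_{\rm I}=\frac{4\bar\beta}{(k+l+5)(\bar\beta+1)},\qquad a_{\rm II}=\frac{4\bar\beta}{(k+4)(\bar\beta+2)},\qquad \bar\beta=\min(\beta,2). \tag{1.2}$$

Both rest on second-order expansions of the densities of the observables. HNS give no lower bound. They obtain the marginal density $f_\theta$ by integrating out $W$, and give no separate rate for it.

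This paper makes three contributions. All three use Assumptions 1–4 below: a regressor density between known positive bounds, a source condition that is uniform in $W$, a bounded outcome density with Hölder smoothness $s$ in $W$, and a sieve condition with exponent $\gamma$.

First, we improve the rate for the object that HNS estimate. The sieve condition holds with $\gamma=1$ when the kernel of $T$ is square integrable uniformly in the regressors. With $s=2$, our exponent is then strictly larger than $a_{\rm II}$ for every $k\ge1$ and every $\beta>0$. It keeps increasing beyond $\beta=2$, and it needs no smoothness of the regressor density. If $f_{\theta|W}$ is itself Hölder of order $s$ in $W$ and $k\le 2s(\beta+1)$, we obtain a faster rate still.

Second, the same estimator handles averages of $f_{\theta|W}$ over $W$. Averaging over $d$ coordinates removes them from the rate as long as $d\le2s$. Beyond that point the exponent stops improving. Thus, with two derivatives, $f_\theta$ can be estimated with up to four endogenous variables at the rate we obtain when there are none.

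Third, we prove lower bounds in a structural model constructed for each $\gamma<1$. For $d\le2s$ they match the upper bounds up to constants. For $d>2s$ they show that the minimax risk is $n^{-a(d)}\exp\{-\Theta(\sqrt{\log n})\}$. This second regime is caused by not knowing how the instruments are distributed given $W$.

Rates for linear random coefficients models are given by Hoderlein, Klemelä and Mammen (2010), Holzmann and Meister (2020), and Gaillac and Gautier (2022). Breunig (2021) lets the coefficients vary with covariates, and Botosaru and Powell (2026) treat correlated coefficients in panels. These papers use the linearity of the model. Source conditions and spectral regularization are standard; see Carrasco, Florens and Renault (2007) and Bissantz, Hohage, Munk and Ruymgaart (2007). Blanchard and Mücke (2018) derive minimax rates for inverse regression with an unknown design. In the notation used here, their exponent corresponds to the case without $W$. We know of no earlier minimax result for (1.1) with endogenous conditioning variables.

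Our work also draws on the literature on functionals. That averaging lowers the effective dimension is the idea behind the partial means of Newey (1994). Robins and Ritov (1997) showed that knowledge of the design can matter for such averages. Robins, Li, Tchetgen Tchetgen and van der Vaart (2008) developed higher-order estimators for them. Holzmann and Meister (2024) estimate scalar averages of a regression function with no smoothness of the regressor density. These papers do not invert a structural operator.

Several of our tools are borrowed. The iteration below expands an inverse Gram matrix in a Neumann series, as higher-order estimators do. It is organized like nested iteration in multigrid methods (Hackbusch, 1985). The second lower bound perturbs the design and the outcome together, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). It matches moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Factors like $\exp(-b\sqrt{\log n})$ arise naturally from moment matching, and we claim no priority for their appearance in scalar problems without an operator.

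## 2 A Roadmap

Consider a consumption model in which $W$ collects assets and past income and $Z$ is an income shock. Taxes and eligibility rules can make the distribution of $Z$ change abruptly with $W$. We therefore do not want to estimate that distribution or assume it smooth.

The following informal calculation explains our results. Cut off the spectrum of $T^*T$ at $\alpha$. This leaves about $N=\alpha^{-\gamma}$ coefficients to estimate at each value of $W$. Fit them separately on cubes of side $h$. The squared bias is $\alpha^\beta+h^{2s}/\alpha$, and the variance on one cube is $N/(\alpha nh^k)$. Averaging over $d$ coordinates multiplies the variance by $h^d$, so smaller cubes become affordable.

A cube with fewer than $N$ observations, however, does not determine its $N$ coefficients. For $d\le2s$ this constraint does not bind at the best $h$. For $d>2s$ it does. Our estimator goes somewhat past the constraint, because it never inverts a sample Gram matrix. Theorem 2 shows that, in general, no estimator can go much further.

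Table 1 compares the exponents for $s=\beta=2$ and $l=1$. It uses $\gamma=1$, which is valid for any bounded kernel on bounded sets with constant weights.

**Table 1: Exponent of $1/n$ in the MISE bound**

| | $k=1$ | $k=4$ | $k=8$ |
|---|---|---|---|
| HNS, the better of $a_{\rm I}$ and $a_{\rm II}$ | 2/5 | 4/15 | 4/21 |
| This paper, $f_{\theta\mid W}$ | 8/19 | 2/7 | 1/5 |
| This paper, $f_{\theta\mid W}$ when it is smooth in $W$ | 4/9 | 1/3 | 1/4 |
| This paper, $f_\theta$ | 1/2 | 1/2 | 2/7 |

Section 3 states the assumptions. Section 4 gives the estimator and its rates, and Section 5 gives the lower bounds. All proofs are in Appendix A.

## 3 The general structural model

We observe $n$ independent copies of $O=(C,W,Z)$, with $W\in\mathcal W=[0,1]^k$ and $k\ge1$. Integrals in $z$ are taken against a fixed probability measure $dz$ on $\mathcal Z$, such as Lebesgue measure on $[0,1]^l$. The outcome solves a known equation $\Psi(C,W,Z,\theta,\varepsilon)=0$. The conditional law of $\varepsilon$ is known, and $Z\perp\theta\mid W$. We use the model only through the known conditional density $f_{C|WZ\theta}$ that it implies (HNS, Theorem 1).

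Fix weights $\pi_\theta$ and $\pi=\pi_{cz}$. Let $L^2_{\pi_\theta}$ and $L^2_\pi$ be the corresponding spaces of functions of $\theta$ and of $(c,z)$. We write $\|\cdot\|$ for both norms. Put

$$p_w(c,z)=f_{C|WZ}(c;w,z),\qquad (T_wf)(c,z)=\int f_{C|WZ\theta}(c;w,z,\theta)f(\theta)\,d\theta .$$

All objects indexed by $w$ are taken to be measurable in $w$.

**Assumption 1.** *The pair $(W,Z)$ has a density $g$ with $0<\underline g\le g\le\bar g$, where $\underline g$ and $\bar g$ are known.*

**Assumption 2.** *There are a constant $B$ and a continuous increasing function $\phi$, with $\phi(0)=0$, such that for every $w$ we have $\|T_w\|\le B$ and $p_w=T_wf_w$. Here $f_w$ is a density of the form $f_w=\phi(T_w^*T_w)\nu_w$ with $\|\nu_w\|\le B$.*

Assumption 2 is the source condition of HNS, Theorem 2, taken uniformly in $w$. It makes $f_w$ the minimum-norm solution of (1.1). Under point identification, $f_w=f_{\theta|W}(\cdot\,;w)$.

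Call a Hilbert-valued map $w\mapsto u_w$ *$(s,B)$-Hölder* if, for each $w_0$, there is a Hilbert-valued polynomial $P$ of degree less than $s$ with $\|u_w-P(w)\|\le B|w-w_0|^s$ for all $w$.

**Assumption 3.** *We have $p_w\pi\le B$, and $w\mapsto p_w\in L^2_\pi$ is $(s,B)$-Hölder.*

**Assumption 4.** *For each $\alpha\in(0,1]$ and each $w$ there is a known finite orthonormal family $(\psi_i^w)_i$ in $L^2_\pi$, with span $V_w$, such that*

$$\operatorname{dist}(p_w,V_w)\le B\sqrt\alpha\,\phi(\alpha), \tag{3.1}$$

$$\sum_i\int\psi_i^w(c,z)^2\pi(c,z)\,dc\le N(\alpha)\quad\text{for almost every } z. \tag{3.2}$$

Integrating (3.2) in $z$ gives $\dim V_w\le N(\alpha)$. The next lemma gives two ways to meet Assumption 4, one for each of the rates in (1.2).

**Lemma 1.** *Let Assumption 2 hold.*

*(i) If $T_w$ is compact, its left singular functions with squared singular value at least $\alpha$ satisfy (3.1). If*

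$$\sup_{w,z}\iint f_{C|WZ\theta}^2\,\frac{\pi}{\pi_\theta}\,dc\,d\theta\le A, \tag{3.3}$$

*then $T_w$ is compact and these functions satisfy (3.2) with $N(\alpha)=A/\alpha$.*

*(ii) Let $(c,z)\in[0,1]^{l+1}$, $\pi=1$ and $\phi(t)=t^{\beta/2}$. If the second derivatives of $p_w$ in $(c,z)$ are uniformly bounded, Assumption 4 holds with $N(\alpha)$ of order $\alpha^{-(l+1)(\beta+1)/4}$.*

Condition (3.3) is a uniform version of the square integrability that HNS use to obtain compactness.

For a finite signed measure $\omega$ on $\mathcal W$, our target is

$$f_\omega=\int f_w\,\omega(dw).$$

A point mass gives the target of HNS. The law $P_W$ of $W$ gives $f_\theta:=\int f_w\,P_W(dw)$, which is the marginal density of $\theta$ under point identification.

## 4 Estimation

### 4.1 A two-step approach

Fix $\alpha\in(0,1]$ and $h=2^{-J}$. Let $\mathcal Q_j$, for $j=0,\dots,J$, be nested partitions of $\mathcal W$ into cubes of side $2^{-j}$. For $L^2_\pi$-valued functions on a cube $Q$, set

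$$\langle u,u'\rangle_Q=|Q|^{-1}\int_Q\langle u_w,u'_w\rangle\,dw .$$

Place on $Q$ the tensor Gauss–Legendre grid with $\lceil s\rceil$ nodes per axis. For a node $v$, let $\Lambda_v$ be its Lagrange polynomial, scaled to have mean square one on $Q$. These polynomials are orthogonal, because the quadrature is exact for their products. Hence the functions $\Lambda_v(w)\psi_i^v(c,z)$ are orthonormal for $\langle\cdot,\cdot\rangle_Q$. Let $\mathcal E_Q$ be the set of these functions, $S_Q$ their span, and $\Pi_Q$ the orthogonal projection on $S_Q$.

The number $K_0=\sup_{w\in Q}(\sum_v\Lambda_v(w)^2)^{1/2}\ge1$ depends only on $k$ and $s$. Put $q=1-\underline g/\bar g$, and let $r$ be the smallest positive integer with

$$K_0q^r\le2^{-s-1}. \tag{4.1}$$

For $u\in S_Q$ and an observation $O$, define the residual

$$X_Q(u;O)=\frac{1\{W\in Q\}}{|Q|}\sum_{e\in\mathcal E_Q}\Big[e_W(C,Z)\pi(C,Z)-\int e_W(c,Z)\,u_W(c,Z)\,\pi(c,Z)\,dc\Big]\,e .$$

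This is an element of $S_Q$, which we extend by zero outside $Q$.

**First step.** Start from $u=0$. For $j=0,\dots,J$, do the following.

1. On each $Q\in\mathcal Q_j$, replace $u$ by $\Pi_Qu$.
2. Repeat $r$ times: take a new batch of $m_j=\lfloor n/(2r(J+1-j)^2)\rfloor$ observations and, on each $Q\in\mathcal Q_j$, replace $u$ by
$$u+\frac1{\bar g\,m_j}\sum_{O\in\text{batch}}X_Q(u;O).$$

Call the result $\hat p$. The batches use at most $n$ observations in total.

**Second step.** Let $T_w^\alpha=\zeta_\alpha(T_w^*T_w)T_w^*$, with $\zeta_\alpha(t)=t^{-1}1\{t\ge\alpha\}$, be the spectral cut-off inverse. Set

$$\hat f_\omega=\int T_w^\alpha\hat p_w\,\omega(dw).$$

As in HNS, one may then project $\hat f_\omega$ on the closure of the set of densities in $L^2_{\pi_\theta}$. This cannot increase its distance to any density. As in their procedure, the structural model is solved separately from the estimation.

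### 4.2 Rates of convergence

**Theorem 1.** *Let Assumptions 1–4 hold and let $n\ge2r(J+1)^2$. Put $x=N(\alpha)/(nh^k)$. For every finite signed measure $\omega$,*

$$\mathbb E\|\hat f_\omega-f_\omega\|^2\le K\,|\omega|(\mathcal W)^2\Big(\phi^2(\alpha)+\frac{h^{2s}}{\alpha}\Big)+K\,\frac{x}{\alpha}\,e^{K(\log_+x)^2}\sum_{Q\in\mathcal Q_J}|\omega|(Q)^2 ,$$

*where $K$ depends only on $k,s,B,\underline g,\bar g$ and $\phi$.*

For a point mass, $s=2$ and $x\le1$, the bound is of order

$$\phi^2(\alpha)+\frac{h^4}{\alpha}+\frac{N(\alpha)}{\alpha nh^k}.$$

Corollary 1 of HNS has $h^4/\alpha^2$ and $1/(\alpha^2nh^k)$ in place of the last two terms, and it requires a qualification condition on $\phi$. Theorem 1 has no such condition. It also remains informative when $x>1$, that is, when the cubes hold too few observations.

**Corollary 1.** *Let Assumptions 1–4 hold with $\phi(t)=t^{\beta/2}$ and $N(\alpha)=A\alpha^{-\gamma}$, where $\beta,\gamma>0$. Let $a(d)$ be as in the abstract. The tuning parameters can be chosen so that the following hold for large $n$, uniformly over the distributions that satisfy the assumptions.*

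*(i) Let $\omega$ be a probability measure with $\sum_{Q\in\mathcal Q_j}\omega(Q)^2\le A2^{-jd}$ for all $j$, where $0\le d\le k$. Then, for some $b>0$,*

$$\mathbb E\|\hat f_\omega-f_\omega\|^2\lesssim\begin{cases}n^{-a(d)}, & d\le2s,\\[2pt] n^{-a(d)}e^{-b\sqrt{\log n}}, & d>2s.\end{cases}$$

*(ii) Compute $\hat p$ from half of the sample, and let $\omega$ be the empirical law of $W$ in the other half. Then $\hat f_\omega$ estimates $f_\theta$ at the rate in (i) with $d=k$.*

*(iii) Suppose also that $w\mapsto f_w$ is $(s,B)$-Hölder and that $k\le2s(\beta+1)$. For each $w_0\in\mathcal W$, a suitable signed measure $\omega$ gives*

$$\mathbb E\|\hat f_\omega-f_{w_0}\|^2\lesssim n^{-a^*},\qquad a^*=\frac{\beta}{\gamma+\beta+1+\beta k/(2s)} .$$

To compare with (1.2), take $d=0$ and $s=2$. Under (3.3) we may take $\gamma=1$, and then

$$a(0)=\frac{4\beta}{4+(k+4)(\beta+1)}>\frac{4\beta}{(k+4)(\beta+2)}\ge a_{\rm II}.$$

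Under the smoothness in Lemma 1(ii) we may instead take $\gamma=(l+1)(\beta+1)/4$. This gives $a(0)=4\beta/((k+l+5)(\beta+1))\ge a_{\rm I}$, with strict inequality for $\beta>2$.

For $k\le2s$, part (ii) gives $f_\theta$ the exponent $\beta/(\gamma+\beta+1)$. A model without $W$ has the same exponent: add an artificial uniform $W$ and take $k=d=s=1$.

## 5 Optimality of the rates

For an integer $0\le d\le k$, let $\omega_d$ be the uniform law on $[0,1]^d\times\{1/2\}^{k-d}$. It satisfies the condition in Corollary 1(i).

**Theorem 2.** *Let $0<\gamma<1$. There is a structural model with $C,Z,\theta\in[0,1]$, unit weights, a bounded kernel and an injective operator $T_w=T$, for which the following holds for all $\beta,s>0$ and $k\ge1$.*

*Let $\mathcal P$ be the set of pairs $(f,g)$ such that $W$ is uniform and Assumptions 1–3 hold with $\phi(t)=t^{\beta/2}$, $B=2$, $\underline g=1/2$ and $\bar g=3/2$. On $\mathcal P$, Assumption 4 holds with $N(\alpha)=5\alpha^{-\gamma}$. Put*

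$$\mathcal R_n(d)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f_{\omega_d}\|^2,$$

*where the infimum is over all estimators.*

*(i) If $d\le2s$, then $\mathcal R_n(d)\asymp n^{-a(d)}$. The lower bound holds even if $g\equiv1$ is known.*

*(ii) If $d>2s$, there are constants $0<b<b'$ such that, for large $n$,*

$$n^{-a(d)}e^{-b'\sqrt{\log n}}\le\mathcal R_n(d)\le n^{-a(d)}e^{-b\sqrt{\log n}} .$$

*(iii) Let $k\le2s(\beta+1)$ and restrict $\mathcal P$ by requiring $w\mapsto f_w$ to be $(s,2)$-Hölder. Then the minimax risk for $d=0$ is of exact order $n^{-a^*}$.*

Since $W$ is uniform on $\mathcal P$, the case $d=k$ concerns $f_\theta$. These models also satisfy Assumption 4 with exponent one. Letting $\gamma\uparrow1$ therefore shows that the exponents of Corollary 1 at $\gamma=1$ cannot be improved uniformly over models either.

The regime in part (ii) is the price of not knowing $g$. If the conditional density $g(z|w)$ were known, one could estimate $f_\theta$ by the sample mean of

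$$\frac{\pi(C,Z)}{g(Z|W)}\sum_i\psi_i^W(C,Z)\,T_W^\alpha\psi_i^W .$$

By Assumption 2 and (3.1), its expectation is within $2B\phi(\alpha)$ of $f_\theta$. By Assumptions 1 and 3, its second moment is at most $B(\bar g/\underline g)N(\alpha)/\alpha$. This gives the exponent $\beta/(\gamma+\beta+1)$ for every $k$, which exceeds $a(k)$ when $k>2s$.

The results have the following limits.

- The lower bounds concern the constructed models. A particular model, or smoothness in $(c,z)$, may allow faster rates. Smoothness of $g$ may do so when $d>2s$.
- The tuning uses the constants in the assumptions, and we do not determine the best value of $b$.
- For logarithmic $\phi$ and polynomial $N$, Theorem 1 gives the same order as HNS.
- We do not treat the case of their Theorem 4, in which the minimum-norm solution is not a density.

## A Proofs

### A.1 Proof of Lemma 1

*(i)* Let $(\lambda_i,\varphi_i,\psi_i)$ be the singular system of $T_w$. Then

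$$\operatorname{dist}(p_w,V_w)^2=\sum_{\lambda_i^2<\alpha}\lambda_i^2\phi^2(\lambda_i^2)\langle\nu_w,\varphi_i\rangle^2\le B^2\alpha\phi^2(\alpha).$$

Under (3.3), $T_w$ is Hilbert–Schmidt. By Bessel's inequality,

$$\sum_{\lambda_i^2\ge\alpha}\psi_i^2\le\alpha^{-1}\sum_i(T_w\varphi_i)^2\le\alpha^{-1}\int f_{C|WZ\theta}^2\,\pi_\theta^{-1}\,d\theta .$$

Multiply by $\pi$ and integrate in $c$.

*(ii)* Use piecewise linear functions on a grid of mesh $\delta$. The approximation error is $O(\delta^2)$. The squares of an orthonormal basis sum to $O(\delta^{-l-1})$ at every point. Take $\delta$ to be a small multiple of $\alpha^{(\beta+1)/4}$. ∎

### A.2 Proof of Theorem 1

Write $N=N(\alpha)$ and $\epsilon_j=2^{-js}+\sqrt\alpha\,\phi(\alpha)$. The constant $K$ may change from line to line, and $\lesssim$ hides constants of the same kind.

*Step 1: one cube.* Let $Q\in\mathcal Q_j$. The Cauchy–Schwarz inequality and (3.2) give, for $u\in S_Q$ and $w\in Q$,

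$$\|u_w\|\le K_0\|u\|_Q,\qquad \sum_{e\in\mathcal E_Q}\int e_w(c,z)^2\pi(c,z)\,dc\le K_0^2N. \tag{A.1}$$

In particular $\dim S_Q\le K_0^2N$.

Interpolation at the nodes reproduces polynomials of degree less than $s$, and its Lebesgue constant depends only on $k$ and $s$. By Assumption 3, it approximates $w\mapsto p_w$ on $Q$ within $K2^{-js}$. Replace each nodal value $p_v$ by its projection on $V_v$ and use (3.1). This gives $p^Q\in S_Q$ with

$$\sup_{w\in Q}\|p_w-p^Q_w\|\lesssim\epsilon_j. \tag{A.2}$$

For fixed $u\in S_Q$, direct integration gives

$$\mathbb EX_Q(u;O)=\Pi_Q\{g\,(p-u)\}. \tag{A.3}$$

For the second moment, bound the two terms in $X_Q$ separately. Use $p_w\pi\le B$ for the first. Use the Cauchy–Schwarz inequality and (A.1) for the second. Then

$$\mathbb E\|X_Q(u;O)\|_Q^2\le\frac{2\bar g}{|Q|}\big(B\dim S_Q+K_0^2N\|u\|_Q^2\big)\lesssim\frac N{|Q|}\big(1+\|u\|_Q^2\big). \tag{A.4}$$

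Finally, define $M_Qu=u-\bar g^{-1}\Pi_Q(gu)$ on $S_Q$. By Assumption 1, $M_Q$ is self-adjoint with spectrum in $[0,q]$.

*Step 2: the mean.* Let $\rho_j=\sup_w\|\mathbb Eu_w-p_w\|$ at the end of level $j$. Put $\rho_{-1}=\sup_w\|p_w\|\le\sqrt B$.

On $Q\in\mathcal Q_j$, consider $\Delta=\mathbb Eu-p^Q$. After the projection, $\|\Delta\|_Q\le\rho_{j-1}+K\epsilon_j$. Each batch is independent of the current state. So, by (A.3), an update sends $\Delta$ to

$$M_Q\Delta+\bar g^{-1}\Pi_Q\{g(p-p^Q)\}.$$

After $r$ updates, $\|\Delta\|_Q\le q^r\rho_{j-1}+K\epsilon_j$. Now (A.1), (A.2) and (4.1) give

$$\rho_j\le2^{-s-1}\rho_{j-1}+K\epsilon_j .$$

Since $\epsilon_{j-1}\le2^s\epsilon_j$, induction yields $\rho_j\lesssim\epsilon_j$. The same bounds show that $\|\mathbb Eu\|_Q\lesssim1$ at every stage, on every cube of the current level.

We have $\|T_w^\alpha\|\le\alpha^{-1/2}$. Assumption 2 gives

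$$\|T_w^\alpha p_w-f_w\|=\|1_{[0,\alpha)}(T_w^*T_w)f_w\|\le B\phi(\alpha).$$

Therefore

$$\|\mathbb E\hat f_\omega-f_\omega\|\lesssim|\omega|(\mathcal W)\big(\phi(\alpha)+h^s/\sqrt\alpha\big). \tag{A.5}$$

*Step 3: propagation of the noise.* Number the updates $t=1,\dots,r(J+1)$. Let $j(t)$ be the level of update $t$, and let $u^t$ be the state just before it. Let $\xi^t$ be the increment made by this update, minus its conditional mean given the past. The $\xi^t$ are martingale differences.

By (A.3), the state $u$ at any given stage satisfies

$$u-\mathbb Eu=\sum_t\mathcal M_t\xi^t .$$

The sum runs over the updates made so far. The map $\mathcal M_t$ is the nonrandom composition of the maps $M_Q$ and $\Pi_Q$ applied after update $t$.

Take $y\in S_Q$ with $Q\in\mathcal Q_{j(t)}$, extended by zero. Then $\mathcal M_ty$ vanishes outside $Q$, and

$$\sup_w\|(\mathcal M_ty)_w\|\le K_0^2\,2^{-i}\,\|y\|_Q, \tag{A.6}$$

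where $i$ is the number of completed levels after $j(t)$. Indeed, the rest of level $j(t)$ does not increase $\|\cdot\|_Q$, so it leaves a supremum of at most $K_0\|y\|_Q$. Each later complete level multiplies the supremum by at most $K_0q^r\le1/2$. An incomplete level multiplies it by at most $K_0$.

Let $\mathcal A$ be a nonrandom linear map into a Hilbert space. The martingale differences are orthogonal, the observations in a batch are independent, and each observation lies in exactly one cube. Hence

$$\mathbb E\|\mathcal A(u-\mathbb Eu)\|^2\le\sum_t\frac1{\bar g^2m_{j(t)}}\sum_{Q\in\mathcal Q_{j(t)}}\mathbb E\|\mathcal A\mathcal M_tX_Q(u^t;O)\|^2, \tag{A.7}$$

with $O$ independent of $u^t$.

*Step 4: second moments of the state.* Define

$$U_t=1+\max_{Q\in\mathcal Q_{j(t)}}\mathbb E\|u^t\|_Q^2,\qquad x_t=\frac{N2^{j(t)k}}{m_{j(t)}} .$$

Apply (A.7) to $u^t$, with $\mathcal A$ the restriction to one cube $Q'\in\mathcal Q_{j(t)}$ equipped with $\|\cdot\|_{Q'}$. For each earlier update, only the cube containing $Q'$ contributes. By (A.4), (A.6) and the bound on the mean,

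$$U_t\le K+K\sum_{t'<t}x_{t'}U_{t'} .$$

By induction, $U_t\le K\prod_{t'}(1+Kx_{t'})$.

Put $i=J-j(t)$. The condition on $n$ gives $m_{j(t)}\ge n/(4r(i+1)^2)$, so

$$x_t\le4r\,x\,2^{-ik}(i+1)^2\lesssim x\,2^{-i/2}. \tag{A.8}$$

Consider $\sum_{i\ge0}\log(1+Kx2^{-i/2})$. There are $O(1+\log_+x)$ terms with $x2^{-i/2}\ge1$, and each is $O(1+\log_+x)$. The remaining terms have a bounded sum. Each $i$ corresponds to $r$ updates, so

$$\max_tU_t\le Ke^{K(\log_+x)^2}. \tag{A.9}$$

*Step 5: variance of the estimator.* Apply (A.7) to $\hat p$, with $\mathcal Au=\int T_w^\alpha u_w\,\omega(dw)$. For $y\in S_Q$ and $i=J-j(t)$, (A.6) gives

$$\|\mathcal A\mathcal M_ty\|\lesssim\alpha^{-1/2}\,2^{-i}\,|\omega|(Q)\,\|y\|_Q .$$

A cube of $\mathcal Q_{J-i}$ contains $2^{ik}$ cubes of $\mathcal Q_J$. Therefore

$$\sum_{Q\in\mathcal Q_{J-i}}|\omega|(Q)^2\le2^{ik}\sum_{Q\in\mathcal Q_J}|\omega|(Q)^2 .$$

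Together with (A.4) and the first inequality in (A.8), this gives

$$\mathbb E\|\hat f_\omega-\mathbb E\hat f_\omega\|^2\lesssim\frac x\alpha\,\max_tU_t\,\sum_{Q\in\mathcal Q_J}|\omega|(Q)^2\;\sum_{i\ge0}4^{-i}(i+1)^2 .$$

The last series converges. Combining this bound with (A.5) and (A.9) proves the theorem. ∎

### A.3 Proof of Corollary 1

Put $\kappa=(\beta+1)/(2s)$, so that $a(d)=\beta/(\gamma+\kappa\{k+(2s-d)_+\})$. Given $\alpha$, let $h$ be the largest number of the form $2^{-J}$ with $h\le\alpha^\kappa$. Then

$$h^{2s}/\alpha\le\alpha^\beta,\qquad x\asymp\alpha^{-\gamma-\kappa k}/n .$$

In every case below $J=O(\log n)$, so Theorem 1 applies for large $n$.

*(i)* Theorem 1 gives

$$\mathbb E\|\hat f_\omega-f_\omega\|^2\lesssim\alpha^\beta\Big\{1+\alpha^{\kappa(d-2s)}\,x\,e^{K(\log_+x)^2}\Big\}. \tag{A.10}$$

If $d\le2s$, take $\alpha=n^{-a(d)/\beta}$. Then $x\asymp\alpha^{\kappa(2s-d)}\lesssim1$, and the term in braces is bounded.

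If $d>2s$, take $\alpha=(ne^{\eta\sqrt{\log n}})^{-1/(\gamma+\kappa k)}$. Then $x\asymp e^{\eta\sqrt{\log n}}$ and $xe^{K(\log_+x)^2}=n^{K\eta^2+o(1)}$. The term in braces is bounded if $K\eta^2<\kappa(d-2s)/(\gamma+\kappa k)$. The claim follows with $b=\eta\,a(d)$.

*(ii)* Apply Theorem 1 conditionally on the second half of the sample. For its empirical law $\omega$,

$$\mathbb E\sum_{Q\in\mathcal Q_J}\omega(Q)^2\lesssim h^k+n^{-1}.$$

With the tuning of part (i) for $d=k$, we have $nh^k=N/x\to\infty$. So (A.10) holds with $d=k$. Finally, $\|f_w\|$ is bounded, so $\mathbb E\|f_\omega-f_\theta\|^2\lesssim1/n$. This term is negligible because $a(k)<1$.

*(iii)* Take a cube $Q^*\subset\mathcal W$ of side $H=\alpha^{\beta/(2s)}$ that contains $w_0$. Let $\omega$ have density $H^{-k}\sum_v\Lambda_v(w_0)\Lambda_v(w)$ on $Q^*$, using the nodes of $Q^*$. This density is bounded in absolute value by $K_0^2H^{-k}$. Also $\int P\,d\omega=P(w_0)$ for every polynomial $P$ of degree less than $s$. Thus $|\omega|(\mathcal W)\lesssim1$ and

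$$\|f_\omega-f_{w_0}\|^2\lesssim H^{2s}=\alpha^\beta,\qquad\sum_{Q\in\mathcal Q_J}|\omega|(Q)^2\lesssim(h/H)^k\asymp h^{k/(\beta+1)} .$$

So (A.10) holds with $d=k/(\beta+1)\le2s$. For this $d$, $a(d)=a^*$. ∎

### A.4 Proof of Theorem 2

The upper bounds follow from Corollary 1 once Assumption 4 is verified. We construct the model and then prove the lower bounds.

*Step 1: the model.* Let $1$ and $\varphi_{ji}$, for $j\ge0$ and $1\le i\le2^j$, be the Walsh basis of $L^2[0,1]$. The functions $\varphi_{ji}$ take the values $\pm1$ and are constant on dyadic intervals of length $2^{-j-1}$. Split $[0,1/2)$ into $2^j$ equal intervals $I_{ji}$. Define

$$\psi_{ji}(c,z)=2^{(j+2)/2}\,1\{z\in I_{ji}\}\cos(\pi(j+1)c),\qquad\lambda_j=c_02^{-j/(2\gamma)},$$

where $\pi$ inside the cosine is the usual constant. The $\psi_{ji}$ are orthonormal and integrate to zero in $c$. Set

$$f_{C|WZ\theta}=1+\sum_{j,i}\lambda_j\varphi_{ji}(\theta)\psi_{ji}(c,z).$$

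For each $z$, at most one term per level is nonzero. Since $\gamma<1$, a small $c_0\le1$ makes the series converge uniformly, with sum at most $1/2$ in absolute value. So the kernel is a density in $c$, continuous in $c$, with values in $[1/2,3/2]$. It comes from the structural equation

$$\int_0^Cf_{C|WZ\theta}\,dc-\varepsilon=0,$$

with $\varepsilon$ uniform on $[0,1]$ and independent of $(W,Z,\theta)$.

The singular triples of $T$ are $(1,1,1)$ and $(\lambda_j,\varphi_{ji},\psi_{ji})$. Hence $T$ is injective and has norm one. Lemma 1(i) gives (3.1). The left side of (3.2) is at most

$$1+\sum_{j:\lambda_j^2\ge\alpha}2^{j+1}\le5\alpha^{-\gamma}.$$

*Step 2: perturbations.* Fix a level $j$, to be chosen below. Write $D=2^j$ and $\lambda=\lambda_j$, and drop $j$ from $\varphi_{ji}$, $\psi_{ji}$ and $I_{ji}$. Note that $D\asymp\lambda^{-2\gamma}$.

Put $\tau=c_1\lambda^\beta$ with $c_1$ small. Let $1/\delta$ be the smallest odd integer that is at least $\lambda^{-2\kappa}$, where $\kappa=(\beta+1)/(2s)$. Then $\tau\lambda\delta^{-s}\lesssim c_1$. In all our choices, $\log(1/\lambda)\asymp\log n$.

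Fix a smooth function $\chi$ supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi(0)=1$. For $y\in\{\pm1\}^D$, put

$$\varphi_y=D^{-1/2}\sum_iy_i\varphi_i .$$

This function has norm one and integral zero. Moreover,

$$T\varphi_y(c,z)=2\lambda y_i\cos(\pi(j+1)c)\quad\text{for }z\in I_i, \tag{A.11}$$

and $T\varphi_y=0$ for $z\ge1/2$.

Our alternatives have the form $f_w=1+\tau\sum_Q\chi_Q(w)\varphi_{y_Q}$. The $\chi_Q$ are products of copies of $\chi$ rescaled by $\delta$, and they have disjoint supports. For small $c_1$, the bound on $\nu_w$ in Assumption 2 holds. For large $n$, $p_w=Tf_w$ is a density in $c$ with values in $[1/2,3/2]$.

The derivatives of $w\mapsto p_w$ of order $t\ge1$ have norm $O(\tau\lambda\delta^{-t})$. Use Taylor's formula when $|w-w_0|\le\delta$, and bound the terms separately otherwise. The Taylor remainder of degree $\lceil s\rceil-1$ is then $O(\tau\lambda\delta^{-s}|w-w_0|^s)$. So Assumption 3 holds for small $c_1$.

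Only the nonnegativity of $f_w$ can fail. If $y$ has independent coordinates, Hoeffding's inequality on each of $2D$ dyadic intervals gives

$$\mathbb P\big(\|\varphi_y-\mathbb E\varphi_y\|_\infty>\log n\big)\le4De^{-(\log n)^2/2}. \tag{A.12}$$

This tends to zero faster than any power of $n$, while $\tau\log n\to0$. Applying (A.12) to uniform signs shows that there is a vector $\sigma\in\{\pm1\}^D$ with $\|\varphi_\sigma\|_\infty\le\log n$. We fix such a $\sigma$.

*Step 3: parts (i) and (iii).* Take $g\equiv1$ and

$$f_w=1+\tau\,\varphi_y\prod_{t>d}\chi\big((w_t-1/2)/\delta\big),$$

with $y$ uniform on $\{\pm1\}^D$. Then $f_{\omega_d}=1+\tau\varphi_y$. By (A.12), the parameter lies in $\mathcal P$ with probability $1-o(1)$. The law of the data is well defined for every $y$.

By (A.11), changing one coordinate of $y$ changes the law of the sample by a Kullback–Leibler divergence of at most

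$$16\,n\tau^2\lambda^2\delta^{k-d}/D .$$

Let $j$ be the smallest level at which this is at most $1/2$. Then

$$\lambda^{-2(\gamma+\beta+1+\kappa(k-d))}\asymp n,\qquad\text{so}\qquad\tau^2\asymp n^{-a(d)}\quad\text{for }d\le2s .$$

We now use Assouad's argument. Given $\hat f$, let $\hat y_i$ be $\sqrt D\,\tau^{-1}\langle\hat f,\varphi_i\rangle$ truncated to $[-1,1]$. Then

$$\|\hat f-f_{\omega_d}\|^2\ge\tau^2D^{-1}\sum_i(\hat y_i-y_i)^2,$$

and the right side never exceeds $4\tau^2$. By Pinsker's inequality, neighbouring laws are within $1/2$ in total variation. So the sign of $\hat y_i$ is wrong with probability at least $1/4$, averaged over $y$. The right side therefore has mean at least $\tau^2/4$. Discarding the values of $y$ outside $\mathcal P$ costs $o(\tau^2)$. This proves (i).

For (iii), take $d=0$ and $\delta=\lambda^{\beta/s}$ instead. Then $\tau\delta^{-s}=c_1$, so both $f_w$ and $p_w$ are $(s,2)$-Hölder for small $c_1$. The same argument gives $\lambda^{-2(\gamma+\beta+1+\beta k/(2s))}\asymp n$, that is, $\tau^2\asymp n^{-a^*}$.

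*Step 4: two priors for part (ii).* Let $R=\lceil\sqrt{\log n}\rceil$ and $\eta_t=1/2+t/R$ for $t=0,\dots,R$. Let $\mu_t$ be the Lagrange weights for extrapolation to zero:

$$\sum_t\mu_tP(\eta_t)=P(0)\quad\text{for every polynomial }P\text{ of degree at most }R. \tag{A.13}$$

The Lagrange formula gives $|\mu_t|\le(3/2)^RR^R/(t!\,(R-t)!)$. Hence

$$1\le S:=\sum_t|\mu_t|\le3^RR^R/R!\le9^R .$$

Partition $\mathcal W$ into cubes $Q$ of side $\delta$. Let $\chi_Q$ be the product bump centred at the centre of $Q$. Call

$$Q\times\big(I_i\cup(I_i+1/2)\big)$$

a *box*. There are $G=D\delta^{-k}$ boxes. Let $j$ be the smallest level with $G\ge ne^{2R}$. Then

$$\lambda^{-2(\gamma+\kappa k)}\asymp ne^{2R}. \tag{A.14}$$

Define priors $\Pi_+$ and $\Pi_-$ as follows. Independently for each box $(Q,i)$, draw $t$ with probability $|\mu_t|/S$, and set

$$\eta_{Qi}=\eta_t,\qquad y_{Qi}=\pm\,\sigma_i\operatorname{sign}(\mu_t).$$

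Take $f_w=1+\tau\sum_Q\chi_Q(w)\varphi_{y_Q}$. For $w\in Q$, take

$$g(w,z)=\eta_{Qi}\ \text{ on }I_i,\qquad g(w,z)=2-\eta_{Qi}\ \text{ on }I_i+1/2 .$$

Then $1/2\le g\le3/2$, $W$ is uniform, and every box has probability $1/G$. By (A.13),

$$\mathbb Ey_{Qi}=\pm\sigma_i/S,\qquad\mathbb E\big[y_{Qi}\eta_{Qi}^{\,m}\big]=0\quad\text{for }1\le m\le R. \tag{A.15}$$

In particular $\|\mathbb E\varphi_{y_Q}\|_\infty\le\log n$. By (A.12) and a union bound over the cubes, both priors give $\mathcal P$ probability $1-o(1)$.

*Step 5: the priors cannot be distinguished.* The boxes into which the observations fall are independent and uniform, whatever the parameter. Conditionally on this allocation, the data in different boxes are independent under either prior.

Fix a box and write $(\eta,y)$ for its parameters. By (A.11), the density of one observation relative to the uniform law on the box is

$$\eta\,\big\{1+2\tau\lambda\chi_Q(w)\,y\cos(\pi(j+1)c)\big\}\ \text{ if }z\in I_i,\qquad 2-\eta\ \text{ otherwise}.$$

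Suppose the box holds at most $R$ observations. We have $y^2=1$, and $y$ appears only in factors that also contain $\eta$. So the joint density has the form

$$P_1(\eta)+y\,\eta\,P_2(\eta),$$

where $P_1$ and $P_2$ are polynomials and $\deg P_2\le R-1$. The law of $\eta$ is the same under both priors. By (A.15), the second term has prior mean zero. The two marginal laws of the data in this box therefore coincide.

It follows that the total variation distance between the two marginal laws of the sample is at most the probability that some box holds more than $R$ observations. That probability is at most

$$G\binom n{R+1}G^{-R-1}\le n\,(n/G)^R\le ne^{-2R^2}\le1/n. \tag{A.16}$$

*Step 6: the targets are separated.* Since $1/\delta$ is odd, the support of $\omega_d$ passes through the centres of the $\delta^{-d}$ cubes that it meets. With $\bar\chi=(\int\chi)^d$,

$$F:=\langle f_{\omega_d},\varphi_\sigma\rangle=\tau\bar\chi\,\frac{\delta^d}{D}\sum_{Q,i}\sigma_iy_{Qi},$$

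where the sum runs over those cubes. Under $\Pi_\pm$, the variable $F$ has mean $\pm\Delta$, with $\Delta=\tau\bar\chi/S$. Its variance is at most $\tau^2\bar\chi^2/D$. By (A.14), $D$ grows at least like a power of $n$, whereas $S=n^{o(1)}$. Chebyshev's inequality gives

$$\Pi_\pm\big(|F\mp\Delta|>\Delta/2\big)\le4S^2/D\to0 .$$

Suppose $\hat f$ has MISE at most $\rho$ on $\mathcal P$. Test $\Pi_+$ against $\Pi_-$ by the sign of $\langle\hat f,\varphi_\sigma\rangle$. By Markov's inequality, the two error probabilities sum to at most $8\rho/\Delta^2+o(1)$. By (A.16), they sum to at least $1-1/n$. Hence $\rho\ge\Delta^2/9$ for large $n$. With (A.14),

$$\mathcal R_n(d)\gtrsim81^{-R}\big(ne^{2R}\big)^{-\beta/(\gamma+\kappa k)} .$$

For $d>2s$ we have $a(d)=\beta/(\gamma+\kappa k)$. Since $R\le\sqrt{\log n}+1$, this is the lower bound in (ii). ∎
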